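\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\graf}{\mathcal{G}}
\newcommand{\transp}{^{\top}}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\title{On null spaces and starting values\\ for estimation in Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian graphical model can often be fitted although the empirical covariance matrix is singular. H{\o}jsgaard and Lauritzen showed that one suitably ordered cycle of neighbourhood coordinate descent makes this matrix positive definite, provided that the colouring number of the graph does not exceed the degrees of freedom. We give a short proof, based on the observation that each update intersects the null space with a coordinate hyperplane. The rank of every iterate and the existence of the maximum likelihood estimator follow directly. The same observation shows that any ordering will do if cycles are repeated, and that the bound on the colouring number is necessary for the algorithm to reach a positive definite matrix.
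\end{abstract}

\section{Introduction}

The maximum likelihood estimate in a Gaussian graphical model exists exactly when some positive definite matrix agrees with the empirical covariance matrix $S$ on the diagonal and on the edges of the graph \citep{dempster:72,grone:etal:84}. If $S$ has $f$ degrees of freedom and the graph has colouring number at most $f$, there is such a matrix with probability one \citep{bendavid:15,gross:sullivant:18}.

\citet[\S\,4.6]{hojsgaard:lauritzen:24} proved a stronger, constructive theorem: such a matrix is produced from $S$ by neighbourhood coordinate descent \citep[\S\,17.3.1]{hastie:etal:16}, when the vertices are visited in a suitable order. Their induction keeps track of the rank of the current matrix together with a family of its principal minors. At each step the rank is obtained from additivity over a generalized Schur complement, and the minors from a comparison of residual variances.

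The contribution of this note is a simpler proof of that theorem, in which we keep track of the null space instead. Although the matrix changes, its null vectors remain null vectors of $S$, so the hypothesis on $S$ can be applied at every step as it stands and no genericity has to be carried through the induction. The argument consists of Lemma~\ref{lem:update} and Theorem~\ref{thm:start} and uses only elementary linear algebra. Section~\ref{sec:order}, which is not needed for the proof, describes what happens for arbitrary graphs and orderings.

Other approaches to existence of the estimator use chordal covers \citep{buhl:93}, algebraic geometry \citep{uhler:12}, or rigidity theory \citep{gross:sullivant:18,bernstein:etal:24}; see \citet{bernstein:26} for a survey. Those closest to the present argument are discussed at the end of Section~\ref{sec:start}.

\section{Likelihood equations and neighbourhood coordinate descent}
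\label{sec:setup}

Consider a simple undirected graph $\graf=(V,E)$ with $V=[d]$, where $[i]=\{1,\ldots,i\}$ and $[0]=\emptyset$. We write $\bd(u)$ for the set of neighbours of $u$ and $\cl(u)=\bd(u)\cup\{u\}$. For a $d\times d$ matrix $B$, the matrix $B(\graf)$ agrees with $B$ on the diagonal and the edges and is zero elsewhere. The model consists of the positive definite concentration matrices $K=\Sigma^{-1}$ with $K=K(\graf)$, and up to constants the log-likelihood function is
\[
\ell(K)=\log\det K-\tr(KS).
\]
This is strictly concave, so there is at most one maximizer, and a positive definite $\Sigma=K^{-1}$ is the maximum likelihood estimate if and only if it solves the likelihood equations \citep[p.~133]{lauritzen:96}
\begin{equation}\label{eq:likelihood}
\Sigma(\graf)=S(\graf),\qquad K=K(\graf).
\end{equation}
A positive definite $\Sigma$ satisfying the first of these is called \emph{dually feasible}.

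To define the update, let $\Sigma$ be positive semidefinite, fix $u\in V$, and put $b=\bd(u)$, $r=V\setminus\cl(u)$ and $c=b\cup r$. Choose regression coefficients $\beta$ with $\Sigma_{bb}\beta=\Sigma_{bu}$. Then $\tilde\Sigma=D_u\Sigma$ is given by
\begin{equation}\label{eq:update}
\tilde\Sigma_{ru}=\tilde\Sigma_{ur}\transp=\Sigma_{rb}\beta,
\end{equation}
all other entries being those of $\Sigma$; the right-hand side is zero if $b=\emptyset$. Only non-edges are affected, so $\tilde\Sigma(\graf)=\Sigma(\graf)$.

The update is well defined also when $\Sigma_{bb}$ is singular. Indeed, if $\Sigma$ is the Gram matrix of vectors $x_v$, $v\in V$, the equation for $\beta$ says that $\sum_{v\in b}\beta_vx_v$ is the orthogonal projection of $x_u$ onto the span of its neighbours. Hence a solution exists, and \eqref{eq:update}, which lists inner products with this projection, is the same for all solutions. One may take $\beta=(\Sigma_{bb})^-\Sigma_{bu}$ for any generalized inverse.

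\section{Finding a positive definite starting value}
\label{sec:start}

\subsection{Updating the null space}

Recall that for a positive semidefinite $\Sigma$ we have $z\in\ker\Sigma$ if and only if $z\transp\Sigma z=0$. Define the \emph{residual vector} $w\in\mathbb{R}^d$ of the update by
\[
w_u=1,\qquad w_b=-\beta,\qquad w_r=0.
\]
The equation for $\beta$ and the update \eqref{eq:update} together say that $(\tilde\Sigma w)_c=0$.

\begin{lemma}\label{lem:update}
If $\Sigma$ is positive semidefinite, so is $\tilde\Sigma=D_u\Sigma$. If in addition $w\notin\ker\Sigma$, then
\[
\ker\tilde\Sigma=\{z\in\ker\Sigma: z_u=0\}.
\]
\end{lemma}

\begin{proof}
Write any $z\in\mathbb{R}^d$ as $z=y+z_uw$. Then $y$ is supported on $c$, so $y\transp\tilde\Sigma w=0$. Since $\tilde\Sigma$ agrees with $\Sigma$ on $c\times c$ and on $\cl(u)\times\cl(u)$, we get
\begin{equation}\label{eq:split}
z\transp\tilde\Sigma z=y\transp\Sigma y+z_u^2\,w\transp\Sigma w\geq 0.
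\end{equation}
When $w\transp\Sigma w>0$, this vanishes if and only if $z_u=0$ and $z=y\in\ker\Sigma$.
\end{proof}

\subsection{Updating along a colouring sequence}

We use the terminology of \citet{hojsgaard:lauritzen:24}. The numbering of $V$ is a \emph{reverse $f$-colouring sequence} if each vertex $i$ has fewer than $f$ neighbours $j>i$. The \emph{colouring number} $\col(\graf)$ is the least $f$ for which the vertices can be numbered in this way.

\begin{definition}
A positive semidefinite matrix $\Sigma$ of rank $k$ has \emph{generic rank $k$ relative to $A\subseteq V$} if $\Sigma_{aa}$ is nonsingular whenever $A\subseteq a\subseteq V$ and $|a|=k$. When $A$ is empty, we speak of \emph{generic rank $k$}.
\end{definition}

If $S$ has generic rank $f$, its $f\times f$ principal submatrices are positive definite, and therefore
\begin{equation}\label{eq:support}
\text{every non-zero vector in $\ker S$ has more than $f$ non-zero entries.}
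\end{equation}
For $A\subseteq V$ we let $N(A)=\{z\in\ker S: z_A=0\}$.

\begin{theorem}\label{thm:start}
Let $S$ be positive semidefinite with generic rank $f$ and let the numbering of $V$ be a reverse $f$-colouring sequence. Put $\Sigma^{(0)}=S$ and $\Sigma^{(i)}=D_i\Sigma^{(i-1)}$. Then, for $i=0,\ldots,d$, the matrix $\Sigma^{(i)}$ is positive semidefinite and
\[
\Sigma^{(i)}(\graf)=S(\graf),\qquad \ker\Sigma^{(i)}=N([i]).
\]
In particular, $\Sigma^{(d)}$ is positive definite and thus dually feasible.
\end{theorem}

\begin{proof}
The updates preserve positive semidefiniteness and the entries on the diagonal and edges, so only the null space is at issue. The case $i=0$ is trivial; suppose that $\ker\Sigma^{(i-1)}=N([i-1])$. The residual vector $w$ of the $i$th update is non-zero and supported on $\cl(i)$. If it belonged to $N([i-1])$, it would be a null vector of $S$ supported on $\cl(i)\setminus[i-1]$. This set has at most $f$ elements, contrary to \eqref{eq:support}. Hence Lemma~\ref{lem:update} applies and gives $\ker\Sigma^{(i)}=N([i])$. Finally, $N([d])=\{0\}$.
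\end{proof}

Observe that the rank of $S$ played no part in the proof. We used only that, for each $i$, no null vector $z$ of $S$ with $z_i=1$ is supported on $\cl(i)\setminus[i-1]$. The conclusion therefore holds for any data in which no variable is fitted exactly by regression on its later neighbours.

\subsection{Reading off the rank and the existence of the estimator}

The property that serves as induction hypothesis in the original proof can now be obtained from the null space.

\begin{corollary}\label{cor:rank}
If $S$ has generic rank $f$, any positive semidefinite $\Sigma$ with $\ker\Sigma=N(A)$ has generic rank $k=\min(f+|A|,d)$ relative to $A$. Thus $\Sigma^{(i)}$ in Theorem~\ref{thm:start} has generic rank $\min(f+i,d)$ relative to $[i]$, and is dually feasible for all $i\geq d-f$.
\end{corollary}

\begin{proof}
Let $a\supseteq A$ with $|a|=k$. A null vector of $\Sigma_{aa}$, extended by zeros, lies in $\ker\Sigma=N(A)$. It is then supported on $a\setminus A$, which has at most $f$ elements, so it is zero by \eqref{eq:support}. Thus $\Sigma_{aa}$ is nonsingular and $\rank\Sigma\geq k$. The opposite inequality holds because $\dim N(A)\geq d-f-|A|$.
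\end{proof}

An empirical covariance matrix with $f$ degrees of freedom is a positive multiple of $M\transp M$, where $M$ is an $f\times d$ matrix. For $n$ observations with known mean zero, $M$ is the data matrix and $f=n$. If the mean is estimated, the rows of $M$ are $f=n-1$ orthonormal contrasts of the observations. In both cases $M$ has a Lebesgue density if the sample has one, as we shall assume.

\begin{corollary}\label{cor:existence}
Suppose $\col(\graf)\leq f$. The maximum likelihood estimate exists for every positive semidefinite $S$ of generic rank $f$, and with probability one for an empirical covariance matrix with $f$ degrees of freedom.
\end{corollary}

\begin{proof}
Number the vertices as in Theorem~\ref{thm:start} and let $\lambda>0$ be the least eigenvalue of $\Sigma^{(d)}$. The rest is standard. For $K$ in the model we have $\tr(KS)=\tr(K\Sigma^{(d)})\geq\lambda\tr K$, so that
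$\ell(K)\leq\sum_j(\log\kappa_j-\lambda\kappa_j)$, where the $\kappa_j$ are the eigenvalues of $K$. Each term is bounded above and tends to $-\infty$ as $\kappa_j$ tends to $0$ or $\infty$. The part of the model where $\ell(K)\geq\ell(I)$ is therefore compact, and the maximum is attained.

For the second statement, put $k=\min(f,d)$, so that $\col(\graf)\leq k$. The $k\times k$ minors of $M$ are non-zero polynomials in its entries, so almost surely none of them vanishes. Then $S$ has generic rank $k$ and the first statement applies.
\end{proof}

Theorem~\ref{thm:start} and the two corollaries contain Proposition~1 and Corollaries~1 and~2 of \citet{hojsgaard:lauritzen:24}. Their Proposition~2 concerns graphs with at least $d-f$ vertices of degree less than $f$, and says that it suffices to update these once each, in any order. This is also covered by Corollary~\ref{cor:rank}, since any numbering that puts these vertices first is a reverse $f$-colouring sequence.

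The ingredients of the proof have precedents. The identity \eqref{eq:split} is the usual decomposition of a variance into a fitted and a residual part. Geometrically, $D_u$ turns $x_u$ about the span of its neighbours into a new dimension; such foldings are illustrated for small graphs by \citet{bernstein:etal:24} and \citet{bernstein:26}. The linear dependencies of a configuration in general position are a familiar tool in rigidity theory, where they are recorded in a Gale matrix \citep{alfakih:ye:13}.

Corollary~\ref{cor:existence} itself is due to \citet{bendavid:15} and \citet{gross:sullivant:18}, who both add vertices of low degree one at a time. It can also be deduced quickly from a criterion of \citet[\S\,3.2]{bernstein:etal:24}, by which the estimate fails to exist only if $S\Omega=0$ for some non-zero positive semidefinite $\Omega=\Omega(\graf)$: the first non-zero column of $\Omega$ would violate \eqref{eq:support}. This count of non-zero entries is the classical one for stresses at a vertex of low degree, and it is the one we used in Theorem~\ref{thm:start}. That route, however, yields no starting value and says nothing about the updates. Lemma~\ref{lem:update} is what allows the same count to prove the constructive theorem.

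\section{Updating in an arbitrary order}
\label{sec:order}

\subsection{Tracking the rank}

Now let $\graf$ be any graph and $u_1,u_2,\ldots$ any sequence of vertices, repetitions being allowed. Put $\Sigma^{(0)}=S$ and $\Sigma^{(t)}=D_{u_t}\Sigma^{(t-1)}$. Starting from $A_0=\emptyset$, let $A_t=A_{t-1}\cup\{u_t\}$ if $u_t$ has fewer than $f$ neighbours outside $A_{t-1}$, and $A_t=A_{t-1}$ otherwise. These sets do not depend on the data.

\begin{proposition}\label{prop:order}
If $S$ is positive semidefinite with generic rank $f$, then $\ker\Sigma^{(t)}=N(A_t)$ and $\rank\Sigma^{(t)}=\min(f+|A_t|,d)$ for all $t$. An update at a vertex with at least $f$ neighbours outside $A_{t-1}$ leaves the matrix unchanged.
\end{proposition}

\begin{proof}
Write $u=u_t$, $A=A_{t-1}$ and $\Sigma=\Sigma^{(t-1)}$, and assume inductively that $\ker\Sigma=N(A)$. If $u$ has fewer than $f$ neighbours outside $A$, then $w\notin N(A)$ by \eqref{eq:support}, and Lemma~\ref{lem:update} gives $\ker D_u\Sigma=N(A\cup\{u\})$.

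Otherwise $u\notin A$, since every member of $A$ has fewer than $f$ neighbours outside $A$. Take $u$ and $f$ of its neighbours outside $A$. The corresponding $f+1$ columns of $S$ are linearly dependent, so these vertices support a non-zero $z\in N(A)=\ker\Sigma$. By \eqref{eq:support} we have $z_u\neq0$, and we scale so that $z_u=1$. With $\beta=-z_b$, the equation $\Sigma z=0$ gives $\Sigma_{bb}\beta=\Sigma_{bu}$ and $\Sigma_{rb}\beta=\Sigma_{ru}$, whence $D_u\Sigma=\Sigma$. In both cases the rank is given by Corollary~\ref{cor:rank}.
\end{proof}

\subsection{Convergence}

We can now say exactly when the algorithm may be started at $S$. The convergence from a dually feasible point is the standard argument for coordinate ascent, included for completeness.

\begin{corollary}\label{cor:convergence}
Let $S$ be positive semidefinite with generic rank $f$, and let neighbourhood coordinate descent start at $S$ and cycle through $V$ in any fixed order. If $\col(\graf)\leq f$, the iterates are positive definite after at most $d-f$ cycles and converge to the maximum likelihood estimate. If $\col(\graf)>f$, all iterates are singular.
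\end{corollary}

\begin{proof}
By Proposition~\ref{prop:order}, $\Sigma^{(t)}$ is positive definite if and only if $|A_t|\geq d-f$. If this happens, the vertices of $A_t$ in their order of entry, followed by the at most $f$ remaining vertices, form a reverse $f$-colouring sequence; so $\col(\graf)\leq f$. Conversely, given such a sequence and $A_t\neq V$, its first vertex outside $A_t$ has fewer than $f$ neighbours outside $A_t$ and is added when next visited. Hence $d-f$ cycles suffice.

For a positive definite $\Sigma$ we have $\det\Sigma=\det\Sigma_{cc}\,\min\{z\transp\Sigma z: z_u=1\}$, and the minimizer satisfies $(\Sigma z)_c=0$. By \eqref{eq:split}, the corresponding minimum for $D_u\Sigma$ is $w\transp\Sigma w$. Thus $\det D_u\Sigma\geq\det\Sigma$, with equality only if $(\Sigma w)_c=0$, that is, only if $D_u\Sigma=\Sigma$. The iterates have fixed diagonal and increasing determinant, so they eventually stay in a compact set of dually feasible matrices, on which each $D_u$ is continuous. As the determinants converge, a full cycle cannot increase the determinant of a limit point $\Sigma$, which is therefore fixed by every $D_u$. Then $(\Sigma w)_c=0$ for each $u$, so the $u$th column of $\Sigma^{-1}$ is a multiple of $w$ and is supported on $\cl(u)$. Every limit point thus equals the unique solution of \eqref{eq:likelihood}.
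\end{proof}

This includes Corollary~3 of \citet{hojsgaard:lauritzen:24}, where all degrees are less than $f$. An early preprint version of their article notes that the algorithm stalls for the four-cycle with $f=2$, and leaves the general pattern open. The algorithm can stall even when the estimate exists with probability one: this is so for the complete bipartite graph $K_{3,3}$ with $f=3$ \citep[\S\,3]{gross:sullivant:18}, where all degrees equal three and Proposition~\ref{prop:order} gives $D_uS=S$ for every $u$.

\section{Discussion}

We have shown that neighbourhood coordinate descent, started at a matrix of generic rank $f$, acts on the null space by setting one coordinate at a time to zero. This reduces the theorem of \citet{hojsgaard:lauritzen:24} to the identity \eqref{eq:split} and a count of non-zero entries.

It also shows that the algorithm carries out the recursive removal of vertices of degree less than $f$ by itself. In exact arithmetic, ordering the vertices in advance may save cycles, but does not affect whether a dually feasible matrix is reached. When $\col(\graf)>f$, a different starting value or a different algorithm, such as iterative proportional scaling, is required.

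\end{document}
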